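\documentclass[pre,twocolumn,amsfonts,amssymb,amsmath]{revtex4-1}
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Hg}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title{Limits of parameter tuning in hypergraph-based spectral clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dense clusters in a hypergraph can be sought by thresholding the dominant eigenvector of Michoel and Nachtergaele, which depends on a parameter $p\geq1$. A natural improvement is to try every $p$ and keep the threshold set with the highest edge-to-node ratio. Here we determine what this gains and what it costs when eigenvector entries are compared exactly. On a connected hypergraph with $N$ vertices, the best threshold set is within a factor $\sqrt N$ of the optimum, which is sharp up to a constant for weighted hypergraphs. We prove that it is NP-hard to tell whether the factor is at most $N^{\epsilon}$ or at least $N^{1/2-\epsilon}$, even for unweighted hypergraphs with edges of size at most $N^\epsilon$. Thus, unless $\mathrm{P}=\mathrm{NP}$, $1/2$ is the best exponent with which the tuned score can be approximated in polynomial time. On unweighted $4$-uniform hypergraphs, exact tuning remains NP-hard, and any fixed interval of values of $p$ can produce $2^{\Omega(N)}$ different clusters. Such behavior necessarily involves doubly exponentially small differences between entries.
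\end{abstract}

\maketitle

\section{Introduction}

Many networks record interactions among more than two entities and are modeled as hypergraphs. To find their dense parts, Michoel and Nachtergaele \cite{MN} extended the Perron-Frobenius theorem. They showed that a connected hypergraph has, for each $p\geq1$, a unique positive dominant eigenvector, and they obtained a cluster by keeping the vertices whose entries exceed a threshold. Having observed a sharp transition from small to large clusters as $p$ grows, they used only $p=1$ and large $p$ in their applications.

This leaves a continuum of eigenvectors unused. One could search all of them for the densest threshold set, and there are reasons to expect the search to be easy. It has only one parameter. For $p>1$ the eigenvector is the fixed point of a contraction and depends analytically on $p$. Moreover, the problem that the method is meant to approximate, maximizing the edge-to-node ratio over all vertex sets, can be solved by minimum cuts \cite{GGT}.

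Here we show that the search is intractable, and we find its approximability exponent. The best threshold set is always within a factor $\sqrt N$ of the optimum (Section~\ref{sec:gain}), but it is NP-hard to tell the two ends of this range apart, up to factors $N^\epsilon$, when edges may have size $N^\epsilon$ (Section~\ref{sec:hard}). The proof combines two constructions. The first is a network whose eigenvector runs through all $2^n$ truth assignments to $n$ variables as $p$ crosses a prescribed interval (Section~\ref{sec:base}). The second exploits the geometric mean in the eigenvector equation to insert arbitrary conditions on these variables, which affect the cluster score and leave every eigenvector unchanged. Section~\ref{sec:uniform} treats edges of size four. All results concern exact eigenvectors, and that section also explains why precision matters.

\section{Hypergraphs and dominant eigenvectors}

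Let $\Hg=(\V,\E)$ be a connected hypergraph with $N$ vertices and positive edge weights $w(E)$. Repeated edges are merged by adding their weights, and $\Hg$ is \emph{unweighted} if all weights are then $1$. For non-empty $X\subset\V$ put
\[
e(X)=\sum_{E\subset X}w(E),\qquad \S_p(X)=\frac{e(X)}{|X|^{1/p}}.
\]
For a non-negative vector $x$, let $g_E(x)$ be the geometric mean of its entries on $E$, and let $\R(x)=\sum_Ew(E)g_E(x)$. Theorem~1 of \cite{MN} states that for each $p\geq1$, $\R$ has a unique non-negative maximizer $x=x(p)$ subject to $\|x\|_p=1$. This \emph{dominant eigenvector} is positive and satisfies
\begin{equation}\label{eq:EL}
\lambda x_i^p=\sum_{E\ni i}\frac{w(E)}{|E|}\,g_E(x).
\end{equation}
By uniqueness and compactness, it is continuous in $p$.

Conversely, every positive solution of eq.~\eqref{eq:EL} is a multiple of $x(p)$. Indeed, after rescaling to $\|x\|_p=1$, summation over $i$ gives $\lambda=\R(x)$. For any non-negative unit vector $x'$, the arithmetic-geometric mean and H\"older inequalities give
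\[
\R(x')\leq\sum_E\frac{w(E)g_E(x)}{|E|}\sum_{i\in E}\frac{x_i'}{x_i}
=\lambda\sum_ix_i^{p-1}x_i'\leq\lambda .
\]
We rescale eigenvectors freely. For $p>1$ this allows us to give $\lambda$ any positive value.

A \emph{threshold set} is a non-empty set $\{i\colon x_i(p)>c\}$. The algorithm of \cite{MN} selects as its first cluster a threshold set $X_{\max}(p)$ maximizing $\S_p$. We do not consider its optional recursive refinement. To compare different values of $p$ we use the edge-to-node ratio $\S_1$, and define
\begin{align*}
\rho&=\max\{\S_1(X)\colon \emptyset\neq X\subset\V\},\\
\tau&=\max\{\S_1(X)\colon X\text{ a threshold set for some }p\geq1\}.
\end{align*}
We call $\tau$ the \emph{tuned score}. Throughout, $J\subset(1,\infty)$ is a fixed compact interval of positive length.

\section{The gain from tuning}\label{sec:gain}

\begin{thm}\label{thm:gain}
Every connected weighted hypergraph satisfies $\rho/\sqrt N\leq\tau\leq\rho$. There are connected $4$-uniform hypergraphs with integer weights and $N\to\infty$ for which $\tau\leq(4+o(1))\rho/\sqrt N$.
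\end{thm}

The example, like all later ones, is obtained by substitution. Fix positive integers $k,h,P$. A \emph{gadget} is a $k$-uniform hypergraph without isolated vertices, given as a list of $P$ edges with repetitions allowed, such that the degrees $d_\alpha$ of the vertices in each edge have product $h^k$.

Let $\B$ be a connected hypergraph, and choose disjoint gadgets $\T_i$, one for each of its vertices. For each edge $E$ of $\B$ and each $i\in E$, number the edges of $\T_i$ from $1$ to $P$. Replace $E$ by $P$ edges of weight $w(E)$, the $j$th of which is the union over $i\in E$ of the $j$th edge of $\T_i$. The numberings may depend on $E$. An edge of weight $2$ may be treated as two edges of weight $1$.

\begin{lem}\label{lem:sub}
Let $x$ be the dominant eigenvector of $\B$ for some $p\geq1$. If the substituted hypergraph is connected, its dominant eigenvector is given, whatever the numberings, by
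\[
\hat x_\alpha^p=d_\alpha x_i^p\qquad(\alpha\in\T_i).
\]
\end{lem}

\begin{proof}
On every edge replacing $E$, the geometric mean of $\hat x$ is $h^{1/p}g_E(x)$. If $i\in E$, then $\alpha\in\T_i$ lies in $d_\alpha$ of these edges, each of size $k|E|$. Hence the right-hand side of eq.~\eqref{eq:EL} at $\alpha$ equals $k^{-1}h^{1/p}\lambda\, d_\alpha x_i^p$, a constant multiple of $\hat x_\alpha^p$.
\end{proof}

Our gadgets are disjoint unions, written as sums, of the following blocks. If $a_1\cdots a_k=j^k$ and $j^{k-1}$ divides $h$, let $Z(a_1,\dots,a_k)$ be the complete $k$-partite hypergraph with parts of sizes $a_1,\dots,a_k$, with each edge repeated $h/j^{k-1}$ times. It has $hj$ edges. Its degrees are $hj/a_1,\dots,hj/a_k$, and their product is $h^k$.

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
Put $D_i=\sum_{E\ni i}w(E)/|E|$. For $p>1$ and $\lambda=1$, eq.~\eqref{eq:EL} at a largest and a smallest entry gives
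\begin{equation}\label{eq:range}
\min_jD_j\leq x_i^{p-1}\leq\max_jD_j.
\end{equation}
As $p\to\infty$ we therefore have $x_i\to1$, and then $x_i^p\to D_i$. So every non-empty set $\{i\colon D_i\geq c\}$ is a threshold set for large $p$.

Let $\S_1(X)=\rho$. For $i\in X$ we have $e(X)-e(X\setminus\{i\})\geq\rho$, and hence $D_i\geq\rho/|X|$. Thus $Y=\{i\colon D_i\geq\rho/|X|\}$ contains $X$. Since $e(\V)=\sum_iD_i$,
\[
\tau^2\geq\S_1(Y)\S_1(\V)\geq\frac{\rho|X|}{|Y|}\cdot\frac{\rho|Y|}{|X|N}=\frac{\rho^2}{N}.
\]

For the example, let $\B$ be a single edge $\{1,2\}$ and let $h\geq2$. Let $\T_1$ consist of $h+1$ copies of $Z(1,1)$, numbered one after another. Let $\T_2=Z(1,1)+Z(1,h^2)$, with the numbers $2,\dots,h+1$ on its first block. The result is connected and has $N=h^2+2h+5$ vertices. One edge has weight $h-1$, so $\rho\geq(h-1)/4$. By Lemma~\ref{lem:sub}, every $p$ gives the same three threshold sets, with scores $0$, $h/(2h+5)$ and $h(h+1)/N$. Hence $\tau<1$.
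\end{proof}

\section{Truth assignments from one parameter}\label{sec:base}

Write $q=2p-1$ and $\gamma=1/q$. As $p$ ranges over $J$, $\gamma$ ranges over an interval $[\gamma_-,\gamma_+]\subset(0,1)$. Fix positive integers $\mu,\mu'$ with
\begin{equation}\label{eq:mu}
\mu'2^{\gamma_-}<\mu<\mu+1<\mu'2^{\gamma_+}.
\end{equation}
For integers $n,\beta\geq1$ and $\omega\geq0$, we define a connected hypergraph $\B(n,\beta,\omega)$ with four kinds of vertices. The indices $a,b$ range over $\mathbb{Z}_3$.
\begin{enumerate}
\item \emph{Layers} $\{u_{\ell,0},u_{\ell,1},u_{\ell,2}\}$ for $0\leq\ell\leq2n$.
\item \emph{Gates} $v_{\ell,a,b}$ for $1\leq\ell\leq2n$, with one unit edge to each of $u_{\ell-1,a}$, $u_{\ell-1,b}$ and $u_{\ell,-a-b}$. For $a=b$ the first two merge into an edge of weight $2$.
\item \emph{Inputs}, forming sets $I$ and $I'$ of sizes $\mu+1$ and $\mu'$. Unit edges join $u_{0,0}$ to all of $I$, $u_{0,2}$ to $\mu$ vertices of $I$, and $u_{0,1}$ to all of $I'$.
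\item \emph{Probes}: $\beta n$ \emph{neutral} ones, and $r_{\ell,a,b}$ for $\ell=2,4,\dots,2n$ and $a\neq b$. Each probe is joined with weight $2$ to every vertex of $I'$ and with weight $1$ to every other vertex, including the other probes. The only exception is that $r_{\ell,a,b}$ has weight $2$ to $u_{\ell,a}$ and no edge to $u_{\ell,b}$.
\end{enumerate}
Finally, if $\omega>0$, the set $W$ of all probes is an edge of weight $\omega$. There are $N_0=(30+\beta)n+\mu+\mu'+4$ vertices.

The probes $z_j=r_{2j,0,1}$ and $\bar z_j=r_{2j,1,0}$, $1\leq j\leq n$, are called \emph{literals}. A set of literals is \emph{consistent} if it contains no pair $\{z_j,\bar z_j\}$. An \emph{assignment} is a consistent set of $n$ literals.

\begin{thm}\label{thm:base}
There is an $n_0$ depending only on $J$ such that, for $n\geq n_0$, the dominant eigenvector of $\B(n,\beta,\omega)$ has the following properties.
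\begin{enumerate}
\item[(i)] For every $p\geq1$ the neutral probes have a common entry $x_0$, and the set $Q(p)$ of literals with entry greater than $x_0$ is consistent.
\item[(ii)] For $p\in J$, all vertices have $x_i\leq16x_0$ and all probes have $x_i^p>x_0^p/2$. If $\omega=0$, all vertices have $x_i\geq n^2x_0/(8N_0)^2$.
\item[(iii)] Every assignment equals $Q(p)$ on some open subinterval of $J$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $A$ be the weight matrix of the edges of size two, and put $y_i=\sqrt{x_i}$. Then eq.~\eqref{eq:EL} reads
\begin{equation}\label{eq:y}
2\lambda y_i^q-\kappa_i/y_i=(Ay)_i,
\end{equation}
where $\kappa_i=\kappa=2\omega g_W(x)/|W|$ for probes and $\kappa_i=0$ otherwise. With $\Theta=\sum_jy_j+\sum_{j\in I'}y_j$, the equation at a probe becomes
\[
\psi(y_i):=2\lambda y_i^q+y_i-\kappa/y_i=\Theta+\Delta_i .
\]
Here $\Delta_i=0$ for neutral probes, and $\Delta_i=y(u_{\ell,a})-y(u_{\ell,b})$ for $i=r_{\ell,a,b}$. Since $\psi$ is strictly increasing, the neutral probes share an entry $y_0$, and
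\begin{equation}\label{eq:read}
\sgn(y_i-y_0)=\sgn\Delta_i .
\end{equation}
This proves (i).

From now on let $p\in J$ and $2\lambda=1$. All error terms refer to $n\to\infty$ and are uniform in $p,\beta,\omega$. Equation~\eqref{eq:y} at a smallest entry shows that $y_i\geq1$ for all $i$, so $\Theta\geq n$. Non-probes satisfy $y_i^q\leq2\Theta$, whence $\Delta_i=o(\Theta)$ for every probe. As $\psi(y)/y$ is increasing, the ratio $y_i/y_0$ for a probe lies between $1$ and $1+\Delta_i/\Theta$, and so tends to $1$. Also $\Theta=\psi(y_0)\leq2y_0^q$, so non-probes have $y_i\leq4y_0$. If $\omega=0$, then $y_0^q\leq\Theta\leq8N_0y_0$, while non-probes have $y_i^q\geq ny_0$. Hence $y_i/y_0\geq n/(8N_0)$. This proves (ii). We prove (iii) in three steps.

\emph{Step 1: feedback does not affect the order within a layer.}
Fix $\ell$ and write $U_a=y(u_{\ell,a})$. The \emph{feeders} of layer $\ell$ are the inputs if $\ell=0$, and the gates $v_{\ell,\cdot,\cdot}$ otherwise. Split eq.~\eqref{eq:y} as $U_a^q=F_a+G_a$, where $F_a$ is the contribution of the feeders. We claim that for $a\neq b$,
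\begin{equation}\label{eq:feed}
U_a=e^\delta U_b,\ \delta\geq0\quad\Longrightarrow\quad F_a\geq e^{q\delta}F_b .
\end{equation}

Let $\pi$ interchange $a$ and $b$ in the $\mathbb{Z}_3$-indices of $u_{j,\cdot}$ and $r_{j,\cdot,\cdot}$ for $j\geq\ell$, and of $v_{j,\cdot,\cdot}$ for $j>\ell$. Let it fix all other vertices. Three elements of $\mathbb{Z}_3$ sum to zero exactly when they are all equal or all distinct. Therefore $\pi$ preserves $W$ and all entries of $A$, except those joining $u_{\ell,a}$ or $u_{\ell,b}$ to feeders.

Put $H=\max_i|\log(y_i/y_{\pi i})|$. If $i\notin\{u_{\ell,a},u_{\ell,b}\}$ is moved by $\pi$, then $(Ay)_i$ and $(Ay)_{\pi i}$ differ by a factor of at most $e^H$. Multiplying $y_i$ by $\theta\geq1$ multiplies the positive left-hand side of eq.~\eqref{eq:y} by at least $\theta^q$. It follows that $|\log(y_i/y_{\pi i})|\leq\gamma H$. Since $\gamma<1$, we conclude that $H=\delta$. Hence $G_a\leq e^\delta G_b\leq e^{q\delta}G_b$, which gives eq.~\eqref{eq:feed}. In particular, $U_a-U_b$ and $F_a-F_b$ always have the same sign, zero included.

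\emph{Step 2: the median becomes the maximum.}
Let $\ell\geq1$, $s_a=y(u_{\ell-1,a})$ and $\Sigma=\sum_{i\in W}y_i$. For $\{a,b,c\}=\mathbb{Z}_3$, the equations at the gates give $F_a=\Psi_a(U_a+\Sigma)$, where
\[
\Psi_a(t)=(2s_a+t)^\gamma+2(s_b+s_c+t)^\gamma .
\]
In the situation of eq.~\eqref{eq:feed}, put $t=U_b+\Sigma$. Then $F_a\leq e^{\gamma\delta}\Psi_a(t)$ and $F_b=\Psi_b(t)$, so $\Psi_a(t)\geq e^{(q-\gamma)\delta}\Psi_b(t)$. The same holds with $a$ and $b$ interchanged. Consequently, with $t=\min(U_a,U_b)+\Sigma$, the sign of $U_a-U_b$ is always that of
\begin{multline*}
\Psi_a(t)-\Psi_b(t)\\
=2\gamma\int_{s_b}^{s_a}\bigl[(2s+t)^{\gamma-1}-(s+s_c+t)^{\gamma-1}\bigr]\,ds .
\end{multline*}
The integrand has the sign of $s_c-s$. Applying this to two pairs of indices, we find that if $s_a\geq s_b\geq s_c$, then
\begin{equation}\label{eq:median}
\begin{split}
\sgn(U_b-U_a)&=\sgn(s_a-s_b),\\
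\sgn(U_b-U_c)&=\sgn(s_b-s_c).
\end{split}
\end{equation}

\emph{Step 3: each layer doubles the number of oscillations.}
A \emph{passage} of type $(a,b,c)$ for a layer is a closed subinterval of $J$ in whose interior the entries of that layer satisfy $U_a>U_b>U_c$, with $U_a=U_b>U_c$ at one endpoint and $U_a>U_b=U_c$ at the other.

Layer $0$ has a passage. Indeed, $\Sigma\geq ny_0$, so by (ii) the entries on $I$ are $(1+o(1))\Sigma^\gamma$ and those on $I'$ are $(1+o(1))(2\Sigma)^\gamma$. By eq.~\eqref{eq:mu} and Step~1, $U_1>U_0$ at one end of $J$ and $U_1<U_2$ at the other. Also $F_0>F_2$, so $U_0>U_2$ throughout. Starting from the first end, take the first point where $U_1=U_2$ and the last earlier point where $U_1=U_0$. These bound a passage of type $(0,1,2)$.

Now take a passage of type $(a,b,c)$ for layer $\ell-1$. By eq.~\eqref{eq:median}, layer $\ell$ has $U_b>\max(U_a,U_c)$ in its interior. At one endpoint $U_b=U_a>U_c$, and at the other $U_b=U_c>U_a$. Joining each endpoint to the nearest zero of $U_a-U_c$ in the passage gives passages of types $(b,a,c)$ and $(b,c,a)$ for layer $\ell$.

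Applying this twice, a passage of type $(a,b,c)$ contains passages of both types $(a,b,c)$ and $(c,b,a)$ two layers later. The sign of $U_0-U_1$ can therefore be chosen freely in layers $2,4,\dots,2n$, along a nested sequence of passages. By eq.~\eqref{eq:read}, this proves (iii).
\end{proof}

\section{Hardness of tuning}\label{sec:hard}

We can now state the main result.

\begin{thm}\label{thm:hard}
Fix $J$ and $0<\epsilon<1/4$. For connected unweighted hypergraphs with edges of size at most $N^\epsilon$, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(Y)] for some $p\in J$, a threshold set of $x(p)$ has $\S_1\geq N^{-\epsilon}\rho$;
\item[(N)] for every $p\geq1$, every threshold set of $x(p)$ has $\S_1\leq N^{\epsilon-1/2}\rho$.
\end{enumerate}
If $J\subset(1,2)$, the set in (Y) may be required to be $X_{\max}(p)$.
\end{thm}

Since $\rho$ is computable in polynomial time, Theorem~\ref{thm:gain} approximates $\tau$ within a factor $\sqrt N$. Theorem~\ref{thm:hard} shows that no smaller exponent is possible unless $\mathrm{P}=\mathrm{NP}$.

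We prove the theorem here with polynomially bounded integer weights, which are removed in Appendix~\ref{app:weights}. We use the theorem of H{\aa}stad and Zuckerman \cite{Hastad,Zuckerman}: for every $\delta>0$, it is NP-hard to distinguish $n$-vertex graphs with an independent set of size at least $n^{1-\delta}$ from those with none larger than $n^\delta$.

\begin{proof}
Fix an integer $m\geq1/\epsilon$. Let $\Gamma$ be such a graph on $\{1,\dots,n\}$, with $\delta=1/(2m+1)$ and $n$ large. Put
\[
L_i=\{z_i\}\cup\{\bar z_j\colon j\text{ adjacent to }i\}.
\]
For a consistent set $Q$, the set $\{i\colon L_i\subset Q\}$ is independent. Conversely, for any independent set, some assignment contains $L_i$ for all its members $i$. Associate with each $(2m+1)$-tuple of vertices the \emph{term} $L_{i_1}\cup\dots\cup L_{i_{2m+1}}$, counting terms with multiplicity. If $\Gamma$ has a large independent set, some assignment contains a fraction at least $1/n$ of the terms. Otherwise, no consistent set contains more than a fraction $n^{-2m}$.

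\emph{Construction.}
Let $N_0$ be the number of vertices of $\B(n,1,\omega)$, and put
\begin{gather*}
t=2n^m,\quad h=n^{2m+1}t^4,\quad P=(t^2+3)h,\\
\omega=t^2(t^2+3)N_0^2,\quad R=\omega h .
\end{gather*}
Single out one neutral probe $o$, and substitute into $\B(n,1,\omega)$ the gadgets
\begin{align*}
\T_i&=Z(1,1,1)+Z(1,2,4)+Z(1,t^3,t^3)\quad(i\neq o),\\
\T_o&=Z(1,1,1)+Z(1,2,4)+Z(1,2t^2,t^4/2).
\end{align*}
The first block has degree $h$, and the second has degrees $2h,h,h/2$. The third has one \emph{apex} of degree $ht^2$. Its other degrees are $h/t$ if $i\neq o$, and $h/2$ and $2h/t^2$ if $i=o$. In $\T_o$, we call the $2t^2+4$ vertices of degree $h/2$ the \emph{barrier}, and the $t^4/2$ vertices of degree $2h/t^2$ the \emph{leaves}.

Each gadget receives a single numbering. Divide the numbers $1,\dots,h$ equally among the terms. In the gadget of a probe $i$, such a number goes to the second block if $i$ belongs to the corresponding term, and to the first block otherwise. The remaining edges of these two blocks receive $h+1,\dots,3h$. For non-probes, the third block is numbered first.

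For each $j$, the $j$th edges of all gadgets lie in one connected component. It contains the apex of $\T_o$ if $j>3h$, and the apexes of the non-probes if $j\leq t^2h$. As $t^2>3$, the hypergraph is connected and Lemma~\ref{lem:sub} applies. It has $\Theta(n^{4m})$ vertices and edges of size $O(n)$, and it can be built in polynomial time.

\emph{The optimum.}
The edges replacing pairs of $\B$ have total weight at most $PN_0^2=R/t^2$. We call them \emph{light}. The edges replacing $W$ fall into three groups, according to their number $j$.
\begin{itemize}
\item For $j\leq h$ we have the \emph{term edges}, of total weight $R$.
\item For $h<j\leq3h$ the total weight is $2R$, and each edge meets the barrier.
\item For $j>3h$ the total weight is $t^2R$. Each edge meets the barrier and contains one leaf, and each leaf carries weight $2R/t^2$ of these edges.
\end{itemize}
It follows that $\rho\leq3R+3R/t^2$. The first two blocks of the $7n$ probes have $70n$ vertices in all and span weight at least $3R$. Hence
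\begin{equation}\label{eq:rho}
R/(24n)\leq\rho\leq4R .
\end{equation}

\emph{The threshold sets.}
Let $p\geq1$. The barrier vertices share the value $\hat x^p=hx_0^p/2$, and the leaves share a smaller one. Let $X_*$ be the set of vertices strictly above the barrier. A threshold set $X\not\subset X_*$ contains the whole barrier, and either no leaf or all leaves. Accordingly,
\begin{equation}\label{eq:large}
\begin{aligned}
e(X)&\leq4R, & |X|&\geq2t^2,\qquad\text{or}\\
e(X)&\leq2t^2R,\quad & |X|&\geq t^4/2.
\end{aligned}
\end{equation}
In both cases $\S_1(X)\leq4R/t^2$.

The set $X_*$ spans only light edges and term edges. For each literal $i$ of its term, a term edge contains a vertex of degree $h/2$ in $\T_i$. That vertex belongs to $X_*$ exactly when $i\in Q(p)$. Thus a term edge can lie in $X_*$ only if its term is contained in $Q(p)$.

Suppose $\Gamma$ has no independent set larger than $n^\delta$. By Theorem~\ref{thm:base}(i), $e(X_*)\leq Rn^{-2m}+R/t^2=5R/t^2$ for every $p\geq1$. With eq.~\eqref{eq:rho}, this gives
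\begin{equation}\label{eq:no}
\tau\leq5R/t^2\leq30\,n^{1-2m}\rho .
\end{equation}

Suppose instead that $\Gamma$ has a large independent set. By Theorem~\ref{thm:base}(iii), we can choose $p\in J$ so that $Q(p)$ contains a fraction at least $1/n$ of the terms. Then $X_*$ contains the second block of every literal in $Q(p)$. By Theorem~\ref{thm:base}(ii), it also contains the first block of every probe, so $e(X_*)\geq R/n$. Since $16^p/t<1/2$ for large $n$, it contains at most the apex of each third block, so $|X_*|\leq11N_0$. Therefore
\begin{equation}\label{eq:yes}
\S_1(X_*)\geq\frac{R}{11nN_0}=\Omega(\rho/n^2).
\end{equation}

If $J\subset(1,2)$, eq.~\eqref{eq:large} bounds the score $\S_p$ of the larger threshold sets by $O(Rt^{-2/p}+Rt^{2-4/p})$. For $m$ large enough in terms of $J$, this is less than $\S_1(X_*)\leq\S_p(X_*)$. Hence $X_{\max}\subset X_*$. As $\S_1(X)=\S_p(X)|X|^{1/p-1}$, it follows that $\S_1(X_{\max})\geq\S_1(X_*)$.

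Removing the weights preserves these conclusions and multiplies the vertex number and edge sizes by $O(\log n)$. Since $m\geq1/\epsilon$, the edges then have size at most $N^\epsilon$, and eqs.~\eqref{eq:yes} and \eqref{eq:no} imply (Y) and (N) for large $n$.
\end{proof}

The graph $\Gamma$ enters only through the numberings. By Lemma~\ref{lem:sub}, the weighted instances with a given $n$ therefore have identical eigenvectors for every $p$, whether they satisfy (Y) or (N).

\section{Uniform hypergraphs and numerical precision}\label{sec:uniform}

\subsection{Edges of size four}

Large edges are used to obtain the polynomial gap in Theorem~\ref{thm:hard}. Exact tuning is hard without them.

\begin{thm}\label{thm:four}
Fix $J$. For connected unweighted $4$-uniform hypergraphs, computing $\max_{p\in J}\S_1(X_{\max}(p))$ is NP-hard. Moreover, for some $c=c(J)>0$, there are arbitrarily large such hypergraphs on which $X_{\max}(p)$ takes at least $2^{cN}$ values for $p\in J$.
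\end{thm}

The proof is in Appendix~\ref{app:four}. The count is optimal up to the value of $c$, since there are only $2^N$ vertex sets.

By contrast, at most $N$ sets are true maximizers of $\S_p$ for some $p>1$ (compare \cite{KM}). To see this, let $X$ be one, and let $\theta$ be the slope of $j\mapsto\S_p(X)j^{1/p}$ at $j=|X|$. Then $X$ maximizes $e(Y)-\theta|Y|$, and by strict concavity all maximizers have size $|X|$. Since $e$ is supermodular, they are closed under unions. So $X$ is the unique set of its size with the largest $e(X)$.

\subsection{Precision}

The entries compared in these constructions are extremely close to each other. The following bound, proved in Appendix~\ref{app:prec}, shows that this is unavoidable.

\begin{thm}\label{thm:prec}
There is a constant $C=C(J)$ with the following property. If two vertices of a connected unweighted hypergraph with $N$ vertices and $M$ edges have $x_i(p)=x_j(p)$ at $\nu$ points of $J$, then throughout $J$
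\[
|\log(x_i/x_j)|\leq C\log(NM)\,\exp\bigl(-\nu(NM)^{-C}\bigr).
\]
\end{thm}

Thus, when $M$ is polynomial in $N$, two entries that cross exponentially often are doubly exponentially close. Theorems~\ref{thm:hard} and \ref{thm:four} describe the algorithm as mathematically defined. They make no claim about a version that first rounds the entries to a fixed precision.

\section{Relation to previous work}

Known hardness results for tensor eigenvalues, such as those of Hillar and Lim \cite{HL} for Euclidean norms of $3$-tensors, correspond to $p<1$, where the Perron-Frobenius theorem fails. In our setting that theorem holds at every parameter value, and the hardness comes from selecting among its solutions. We know of no earlier published hardness result for this selection. For graphs, exact maximization of $\S_p$ with $p\geq1$ takes polynomial time \cite{KM}.

The dependence of rankings on a parameter has been studied for linear centrality measures \cite{BK}. For resolvent centrality, Deniskin and Benzi \cite{DB} showed that two non-cospectral vertices cross at most $N-1$ times. Exponentially complicated parameter paths are known for the lasso \cite{MY}, support vector machines \cite{GJM} and linkage-based clustering \cite{BNVW}. Those examples use finely chosen numerical data. Here the input is unweighted, and Theorem~\ref{thm:hard} gives a tight lower bound for all polynomial-time algorithms, whether or not they follow the path.

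Several ingredients have precedents. That constant degree products determine the eigenvector is an instance of the normal labeling method \cite{LM,LL}. The gates resemble a $\mathbb{Z}_3$ version of the Cai-F\"urer-Immerman gadget \cite{CFI}. Doubling oscillations by repeated folding is familiar from the tent map and from neural networks \cite{Telgarsky}. Encoding all truth assignments in one variable goes back to Plaisted \cite{Plaisted}, and passing to tuples is the standard way to amplify a gap. The contraction in Appendix~\ref{app:prec} is a complex version of a standard one in nonlinear Perron-Frobenius theory \cite{GTH}.

\section{Conclusions}

Using all the dominant eigenvectors of a connected hypergraph guarantees a threshold set within a factor $\sqrt N$ of the best edge-to-node ratio. This guarantee already follows from sorting the vertices by the normalized degrees $D_i$. In the worst case over weighted hypergraphs, the rest of the family improves it by at most a constant. With exact comparisons and edges of size up to $N^\epsilon$, it is NP-hard even to recognize the inputs on which tuning does much better.

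Two questions remain open. We do not know whether a polynomial hardness factor is possible for edges of bounded size. Nor do we know whether exact tuning is hard for ordinary graphs, since our substitutions at least double the edge size.

\appendix

\section{Removing the weights}\label{app:weights}

Let $\Hg$ be connected with integer weights, at least one of which exceeds $1$. Choose $d=O(\log e(\V))$ with $\binom{2d}{d}\geq2e(\V)$, and put $K=\{1,\dots,2d\}$. For each edge $E$, choose $w(E)$ distinct complementary pairs of $d$-subsets of $K$, always including one fixed pair. Let $\Hg'$ have vertex set $\V\times K$ and an edge $E\times S$ for each subset $S$ chosen for $E$. This hypergraph is unweighted. It is connected, because the fixed pair gives two connected halves and any other pair links them.

If $i\in E$, the vertex $(i,j)$ lies in exactly $w(E)$ of the edges replacing $E$. Hence $x'_{(i,j)}=x_i$ solves eq.~\eqref{eq:EL}. The threshold sets of $\Hg'$ are therefore the sets $X\times K$ with $X$ a threshold set of $\Hg$, and their scores are $2(2d)^{-1/p}\S_p(X)$.

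It remains to check that the optimum scales in the same way, $\rho'=\rho/d$. Product sets give $\rho'\geq\rho/d$. For an arbitrary $X'\subset\V\times K$, let $f_i$ be the fraction of $\{i\}\times K$ that it contains. A complementary pair chosen for $E$ contributes at most $2\min_{i\in E}f_i$ edges to $X'$. Hence
\[
e(X')\leq2\int_0^1e(\{i\colon f_i>s\})\,ds\leq2\rho\sum_if_i=\frac{\rho|X'|}{d}.
\]

\section{Proof of Theorem~\ref{thm:four}}\label{app:four}

Finding a maximum cut is NP-hard for graphs of maximum degree three \cite{Yannakakis}. Let $\Gamma$ be such a graph on $\{1,\dots,n\}$, with $n$ large. We substitute into $\B(n,\beta,0)$, with $k=2$ and $P=2h^2$. The constants $\beta$ and $h$ will be chosen in this order, depending only on $J$. Put $\beta'=\beta+31$, so that $N_0\leq\beta'n$.

Literals and neutral probes receive the gadget $Z(h,h)+Z(1,h^2)$, and all other vertices receive $Z(1,h^2)+Z(1,h^2)$. We call $Z(h,h)$ a \emph{core} and $Z(1,h^2)$ a \emph{star}. Both are simple graphs with $h^2$ edges.

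For a unit edge of $\B$, a \emph{straight} numbering matches first block with first block and second with second. A \emph{crossed} numbering matches each first block with the other second block. An edge of weight $2$ receives one numbering of each kind. Edges between two literals are straight, except for $\{z_i,z_j\}$ and $\{\bar z_i,\bar z_j\}$ when $ij$ is an edge of $\Gamma$. All remaining edges are crossed. The result is unweighted and $4$-uniform, with $N=O(n)$. It is connected because $\B$ is connected and has an edge of weight $2$.

Let $p\in J$. By Theorem~\ref{thm:base}(ii), the ratios $x_i^p/x_j^p$ in $\B$ are bounded in terms of $J$ and $\beta$. Take $h$ larger than this bound and than $2\beta'$. By Lemma~\ref{lem:sub}, all star centers then rank above all cores, and all cores rank above all star leaves. The number $\zeta$ of centers is at most $hn$.

For a consistent set $Q$ of literals, let $X_Q$ consist of all centers and the cores of $Q$. Then
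\[
|X_Q|=\zeta+2h|Q|\leq3hn,\qquad e(X_Q)=h^2f(Q),
\]
where $f(Q)$ counts the straight pairs in $Q$. For an assignment $\sigma$, viewed as a cut of $\Gamma$, and $n\geq8$,
\begin{equation}\label{eq:cut}
f(\sigma)=\tbinom n2-|E(\Gamma)|+\mathrm{cut}(\sigma)\geq n^2/4 .
\end{equation}
We compare the threshold sets of $x(p)$ under $\S_{p'}$, for any $1\leq p'\leq p_+=\max J$.

A threshold set without neutral cores either spans no edge or equals $X_Q$ for a non-empty $Q\subset Q(p)$. Suppose $Q$ is properly contained in an assignment $\sigma$, and let $j=|Q|$. Then
\begin{align*}
f(\sigma)-f(Q)&\geq\tbinom n2-\tbinom j2-3(n-j)\\
&=(n-j)\,\frac{n+j-7}2\geq(n-j)\,\frac{f(Q)}j,
\end{align*}
so $f(Q)/j\leq f(\sigma)/n$. Since $j/(\zeta+2hj)^{1/p'}$ is strictly increasing in $j$, we obtain $\S_{p'}(X_Q)<\S_{p'}(X_\sigma)$.

Any other threshold set $X$ contains all neutral cores. The leaves of a star are tied, so $X$ contains all or none of them. If $X$ contains $j$ whole stars, then
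\[
|X|\geq2h\beta n+h^2j,\qquad e(X)\leq h^2(2n^2+2N_0j).
\]
Compare $X$ with any $X_\sigma$. If $2N_0j\leq n^2$, then $X$ has at most $12$ times as many edges and at least $2\beta/3$ times as many vertices. Otherwise $j>n/(2\beta')$, and $X$ has at least $h/(6\beta')$ times as many vertices. It has at most $8\beta'^2$ times as many edges, because there are at most $2h^2N_0^2$ edges in all. Choosing
\[
2\beta/3>12^{p_+},\qquad h/(6\beta')>(8\beta'^2)^{p_+}
\]
gives $\S_{p'}(X)<\S_{p'}(X_\sigma)$ in both cases.

Taking $p'=p$, we see that $X_{\max}(p)=X_\sigma$ whenever $Q(p)=\sigma$. By Theorem~\ref{thm:base}(iii), all $2^n$ sets $X_\sigma$ occur. Taking $p'=1$ gives
\[
\max_{p\in J}\S_1(X_{\max}(p))=\frac{h^2\max_\sigma f(\sigma)}{\zeta+2hn},
\]
which by eq.~\eqref{eq:cut} determines the size of a maximum cut of $\Gamma$. \qed

\section{Proof of Theorem~\ref{thm:prec}}\label{app:prec}

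Put $s=1/p$, $\lambda=1$ and $\eta=\log x$. By eq.~\eqref{eq:range}, $\|\eta\|_\infty=O(\log NM)$ on $J$. Let $\eta^0$ be the solution at a point $s_0$ of $J'=\{1/p\colon p\in J\}$. For $\eta=\eta^0+\xi$, eq.~\eqref{eq:EL} becomes
\begin{equation}\label{eq:fix}
\xi_i=\Bigl(\frac s{s_0}-1\Bigr)\eta_i^0+s\log\sum_{E\ni i}a_{iE}\,e^{\bar\xi_E}.
\end{equation}
Here $\bar\xi_E$ is the arithmetic mean of $\xi$ on $E$, and for each $i$ the $a_{iE}$ are positive and sum to $1$.

On the complex polydisc $\|\xi\|_\infty\leq\theta\leq1$, the sum has real part at least $\cos\theta\sum_Ea_{iE}|e^{\bar\xi_E}|$. The logarithmic term is therefore holomorphic, vanishes at $\xi=0$, and has Lipschitz constant at most $|s|/\cos\theta$ in the maximum norm. Fix $\theta>0$ with $\cos\theta>\max J'$. For a small enough $c=c(J)>0$ and complex $s$ with $|s-s_0|<r=c/\log(NM)$, the right-hand side of eq.~\eqref{eq:fix} is a uniform contraction of the polydisc into itself. Its fixed point is holomorphic in $s$. For real $s$ it is real, and so it gives the dominant eigenvector.

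These local extensions agree on overlaps. Hence $\phi=\eta_i-\eta_j$ extends holomorphically to the $r$-neighborhood $\Omega$ of $J'$, with $|\phi|=O(\log NM)$. Normalize the hyperbolic metric to be $|dz|/(1-|z|^2)$ on the unit disc. Its density in $\Omega$ is at most $1/r$ along $J'$, so any two points of $J'$ are at distance at most $1/r$.

Given $s\in J'$, map $\Omega$ conformally onto the unit disc, sending $s$ to $0$. The $\nu$ zeros of $\phi$ go to points of modulus at most $\tanh(1/r)\leq1-e^{-2/r}$. Jensen's inequality now gives
\[
|\phi(s)|\leq O(\log NM)\,\bigl(1-(NM)^{-2/c}\bigr)^\nu,
\]
which implies the theorem. \qed

\end{document}
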